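\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{On the rate of convergence of spin distributions for marginally stable $p$-spin models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
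We bound the speed at which the spins of a mixed $p$-spin model can approach the branching diffusion formula of Auffinger and Jagannath. Suppose that the Parisi measure has an atom at the top of its support and is marginally stable there. This is the case for the zero-field Sherrington--Kirkpatrick model at every $\beta>1$, and for a family of generic models with full replica symmetry breaking. We show that the multi-overlaps of four replicas then stay at quadratic Wasserstein distance at least $cN^{-1/3}$ from the law given by the formula, and that the formula can describe $k$ sites in relative entropy only if $k=o(N^{2/3})$. Both exponents are attained by certain generic models at their critical temperature.
\end{abstract}

\maketitle

\section{Introduction}

Consider the mixed $p$-spin model on $\Sigma_N=\{-1,1\}^N$ with external field $h\in\R$,
\[
H_N(\sigma)=\sum_{p\ge2}\frac{\beta_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\le N}g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}+h\sum_{i\le N}\sigma_i .
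\]
The couplings are independent standard Gaussians, and $0<\sum_p2^p\beta_p^2<\infty$. Put $\xi(x)=\sum_p\beta_p^2x^p$. The Sherrington--Kirkpatrick (SK) model is $\xi(x)=\beta^2x^2/2$. A model is \emph{generic} if the constants and the monomials present in $\xi$ span a dense subspace of $C([-1,1])$. We write $Z_N$ for the partition function, $(\sigma^\ell)$ for independent samples from the Gibbs measure, and $\nu=\E\langle\cdot\rangle$ for the average over these samples and the couplings. The \emph{multi-overlap} of a finite set $A$ of replicas is
\[
R_A=\frac1N\sum_{i\le N}\prod_{\ell\in A}\sigma_i^\ell .
\]

For generic models the array $(\sigma_i^\ell)$ converges in law. Panchenko \cite{PanSpin,PanBook} described the limit through Ruelle cascades, and Auffinger and Jagannath \cite{AJ} expressed it in terms of branching diffusions. These results treat a fixed number of sites and, being proved by compactness, come with no rate. One would like to know how accurate the formula of \cite{AJ} can be, and how many sites it can describe at once. For the zero-field SK model with $\beta<1$, the multi-overlaps converge at the central limit rate $N^{-1/2}$ and the formula describes any $o(N)$ sites (see Section \ref{sec:sharp}).

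The purpose of this note is to show that neither statement survives when the pure states are marginally stable. The rate is then no better than $N^{-1/3}$, and the formula breaks down by the time it is applied to $N^{2/3}$ sites. The exponent agrees with a prediction from physics: in the low temperature SK model, the peak of the overlap distribution at the Edwards--Anderson value should have width $N^{-1/3}$ \cite{PRS,ABMM}. The closest rigorous results concern the SK model at its critical point $\beta=1$, $h=0$. There Chatterjee proved that $\nu(|R_{12}|^3)\ge c/N$ \cite[Proposition 11.7.6]{TalBook}, and Du and Huang proved that $\nu(R_{12}^2)\asymp N^{-2/3}$ and found the limit law of $N^{1/3}R_{12}$ \cite{DH,DH2}. Below the critical temperature, quantitative estimates are known for the free energy \cite{AL1}. We are not aware of an earlier proof of an $N^{-1/3}$ lower bound for overlaps or spin distributions under full replica symmetry breaking.

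\subsection{Main results}

We first recall the formula. The standard facts that we use about it are listed in the Appendix. Let $\zeta$ be the Parisi measure, write $\zeta(t)=\zeta([0,t])$, and let $q_*=\max\supp\zeta$. Let $u$ and $X$ solve
\begin{gather*}
u_t+\frac{\xi''(t)}2\big(u_{xx}+\zeta(t)u_x^2\big)=0,\qquad u(1,x)=\log\cosh x,\\
dX_t=\xi''(t)\zeta(t)u_x(t,X_t)\,dt+\sqrt{\xi''(t)}\,dW_t,\qquad X_0=h .
\end{gather*}
Let $(q_{\ell\ell'})$ be the overlap array of independent samples from the Ruelle cascade with overlap law $\zeta$. It is ultrametric, with entries in $\supp\zeta$. Given this array, let $(X^\ell)$ be copies of $X$ whose driving Brownian motions branch at the times $q_{\ell\ell'}$. If $\xi$ is even and $h=0$, so that the Gibbs measure is symmetric, let $(\varsigma_\ell)$ be independent uniform signs. Otherwise let $\varsigma_\ell=1$. Define
\begin{equation}\label{eq:Q}
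Q_A=\Big(\prod_{\ell\in A}\varsigma_\ell\Big)\,\E\Big[\prod_{\ell\in A}\tanh X^\ell_{q_*}\ \Big|\ (q_{\ell\ell'})\Big].
\end{equation}
Finally, let $(s_i^\ell)$ be the array of signs such that, given $(Q_A)$, the vectors $(s_i^\ell)_\ell$ are i.i.d.\ over $i$ and $\prod_{\ell\in A}s_i^\ell$ has mean $Q_A$. For generic models, $(s^\ell_i)$ is the limit in law of $(\sigma^\ell_i)$ by \cite[Proposition 1.1 and Theorem 1.2]{AJ}. For other models it is the limit given by the Parisi ansatz (see \cite{AL2} for the overlaps of even models). We do not assume convergence unless we say so.

Call the model \emph{marginal} if
\begin{equation}\label{eq:marginal}
\zeta(\{q_*\})>0\qquad\text{and}\qquad \xi''(q_*)\,\E\cosh^{-4}(X_{q_*})=1 .
\end{equation}
The second condition is automatic when $q_*$ is not isolated in $\supp\zeta$; see (P3) in the Appendix.

Four replicas will be enough. Let $\bR=(R_A)$ and $\bQ=(Q_A)$ be the vectors in $\R^{15}$ indexed by the nonempty sets $A\subset\{1,2,3,4\}$. Let $\cW_2(\bR,\bQ)$ be the infimum of $(\E|\bR-\bQ|^2)^{1/2}$ over all couplings of their laws, the law of $\bR$ being taken under $\nu$. Our main result is the following.

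\begin{thm}\label{thm:rate}
Suppose that the model is marginal.
\begin{enumerate}
\item There is $c>0$ such that $\cW_2(\bR,\bQ)\ge cN^{-1/3}$ for all large $N$.
\item Along any subsequence on which $\cW_2(\bR,\bQ)=O(N^{-1/3})$, every vague limit point of the law of $N^{1/3}(R_{12}-q_*)$ has total mass $\bP(Q_{12}=q_*)>0$ and has no atoms.
\end{enumerate}
\end{thm}

Thus either the convergence is slower than $N^{-1/3}$, or the Edwards--Anderson peak has exactly the predicted width.

We next let the number of sites grow, in the spirit of increasing propagation of chaos \cite{BZ}. For $k=k(N)\le N$, let $\cH_{N,k}$ be the relative entropy of the law of $(\sigma_i^\ell)_{i\le k,\ell\le4}$ under $\nu$ with respect to the law of $(s_i^\ell)_{i\le k,\ell\le 4}$.

\begin{thm}\label{thm:entropy}
Suppose that the model is marginal.
\begin{enumerate}
\item If $\cH_{N,k}\to0$, then $k=o(N^{2/3})$.
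\item Suppose also that $(\sigma_i^\ell)$ converges in law to $(s_i^\ell)$, as it does for generic models. If $k/N^{2/3}\to\infty$, then $\cH_{N,k}\to\infty$.
\end{enumerate}
\end{thm}

Lopatto \cite[Theorem 1.1]{Lop} proved that for the SK model with $h=0$ and any $\beta>1$,
\begin{equation}\label{eq:lopatto}
\supp\zeta=[0,q_*],\quad q_*>0,\quad \zeta(\{q_*\})>0,\quad\text{and $\zeta$ has a smooth density on }[0,q_*).
\end{equation}
This model is therefore marginal throughout its low temperature phase. Generic examples are supplied by the next proposition, which adapts the near-critical argument of Zhou \cite{Zhou} to mixtures.

\begin{prop}\label{prop:examples}
There is $\eps_0>0$ with the following property. If $1<\xi''(0)<1+\eps_0$ and $\sum_{p\ge3}2^p\beta_p^2<\eps_0$, and if $|h|$ is small enough depending on $\xi$, then $\supp\zeta$ is an interval of positive length and the model is marginal.
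\end{prop}

The exponents in Theorems \ref{thm:rate} and \ref{thm:entropy} cannot be improved, even among generic models.

\begin{thm}\label{thm:sharp}
There is $\eps_1>0$ with the following property. If $h=0$ and $\xi(x)=x^2/2+\sum_{p\ge8}\beta_p^2x^p$ with $\sum_{p\ge8}\beta_p^2\le\eps_1$, then $\zeta=\delta_0$ and the model is marginal. Moreover, $\cW_2(\bR,\bQ)\asymp N^{-1/3}$, and $\cH_{N,k}\to0$ if and only if $k=o(N^{2/3})$.
\end{thm}

Our last result removes the multi-overlaps from Theorem \ref{thm:rate} in the SK model, given a bound on the finite-size correction to the free energy. Let $\cP=\lim N^{-1}\E\log Z_N$, and let
\begin{equation}\label{eq:Delta}
\Delta=\big(|R_{13}-R_{23}|-2|R_{12}-q_*|\big)_+ .
\end{equation}
This quantity measures a failure of ultrametricity. It vanishes when $\bR$ is replaced by $\bQ$.

\begin{thm}\label{thm:SK}
Consider the SK model with $h=0$ and $\beta>1$, and assume that
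\begin{equation}\label{eq:bias}
\E\log Z_N\ge N\cP-O(N^{1/3}).
\end{equation}
Along any subsequence on which $\nu(\Delta^2)=O(N^{-2/3})$, the vague limit points of the law of $N^{1/3}(R_{12}-q_*)$ have no atoms. In particular, for some $c>0$ and all large $N$,
\[
\cW_2\big((R_{12},R_{13},R_{23}),(Q_{12},Q_{13},Q_{23})\big)\ge cN^{-1/3}.
\]
\end{thm}

We understand \eqref{eq:bias} to be the upper bound on the finite-size bias obtained by Aronow and Lopatto \cite{AL1} for every $\beta>1$. We do not reprove it and keep it as an explicit hypothesis. None of our other results uses it.

\begin{rem}
The proofs rest on a cavity identity for $R_{13}-R_{14}-R_{23}+R_{24}$, the replicon mode of de Almeida and Thouless \cite{AT}. At a replica symmetric point, the use of this mode in cavity computations goes back to Talagrand \cite{TalBook}, and the idea of extracting a lower bound from the cancellation of the linear term is Chatterjee's. Those arguments expand around a single value of the overlap, and their errors involve all replicas. Such errors are of order one when replica symmetry is broken. In Lemma \ref{lem:cavity}, an additional replica enters only through the squares of $R_{15}-R_{25}$ and $R_{35}-R_{45}$. If the first four replicas share a pure state, ultrametricity makes these small wherever the fifth one lies.
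\end{rem}

\begin{rem}
We prove no matching upper bound when replica symmetry is broken. Also, the argument needs second moments of $\Delta$, so it does not give Theorem \ref{thm:entropy} with total variation in place of relative entropy.
\end{rem}

Throughout, $\delta=N^{-1/3}$, and $c,C$ denote positive constants that depend only on the model.

\section{Cavity equations for four replicas}

\subsection{Exchanging two replicas at one site}

Let $d_i=\frac14(\sigma_i^1-\sigma_i^2)(\sigma_i^3-\sigma_i^4)\in\{-1,0,1\}$. Exchanging $\sigma_i^1$ and $\sigma_i^2$ reverses its sign. Set
\begin{align*}
D&=\frac4N\sum_id_i=R_{13}-R_{14}-R_{23}+R_{24}, &
S&=\frac4N\sum_id_i^2=1-R_{12}-R_{34}+R_{1234},\\
J&=\xi'(R_{13})-\xi'(R_{14})-\xi'(R_{23})+\xi'(R_{24}), &
V&=(R_{15}-R_{25})^2+(R_{35}-R_{45})^2 .
\end{align*}
The next lemma holds for every $\xi$ and $h$. It says that a nonzero $d_N$ behaves like an Ising spin in the field $J$.

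\begin{lem}\label{lem:cavity}
For every function $F$ of $(\sigma_i^\ell)_{i<N,\,\ell\le4}$,
\[
\big|\nu\big(F\,(d_N-d_N^2\tanh J)\big)\big|\le C\,\nu(|F|V)+\frac{C\|F\|_\infty}N .
\]
\end{lem}

\begin{proof}
Write $\sigma=(\rho,\epsilon)\in\Sigma_{N-1}\times\{-1,1\}$ and $R_A^-=N^{-1}\sum_{i<N}\prod_{\ell\in A}\sigma_i^\ell$. Choose vectors $\phi(\rho)$ in a finite dimensional space such that $\phi(\rho^1)\cdot\phi(\rho^2)=\xi'(R_{12}^-)$. Let $g$ be a standard Gaussian vector in that space, and let $y(\rho)=h+g\cdot\phi(\rho)$. Let $\tilde H(\rho)$ be an independent Gaussian process with mean $h\sum_{i<N}\rho_i$ and covariance $N\xi(R^-_{12})$.

The process $\tilde H(\rho)+\epsilon y(\rho)$ has the same mean as $H_N$, and by Taylor's formula their covariances differ by at most $\xi''(1)/(2N)$. Let $\nu'$ be the analogue of $\nu$ for this process. Gaussian interpolation gives $|\nu(G)-\nu'(G)|\le C\|G\|_\infty/N$ for any function $G$ of five replicas. If $J^-,V^-$ denote $J,V$ computed from $R^-$, then $|J-J^-|+|V-V^-|\le C/N$. It therefore suffices to prove
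\begin{equation}\label{eq:cavity-prime}
\big|\nu'\big(F\,(d_N-d_N^2\tanh J^-)\big)\big|\le C\,\nu'(|F|\,d_N^2V^-).
\end{equation}

Let $\langle\cdot\rangle_-$ be the Gibbs average for $\tilde H$, and let $Z(g)=\langle\cosh y(\rho)\rangle_-$. For a function $G$ of $n$ replicas,
\[
\nu'(G)=2^{-n}\,\E\Big\langle Z(g)^{-n}\sum_{\epsilon_1,\dots,\epsilon_n}G\,e^{\sum_\ell\epsilon_\ell y(\rho^\ell)}\Big\rangle_- .
\]
Fix $\tilde H$ and $\rho^1,\dots,\rho^4$. Put $a=\phi(\rho^1)-\phi(\rho^2)$ and $b=\phi(\rho^3)-\phi(\rho^4)$, so that $J^-=a\cdot b$. We have $d_N\neq0$ exactly when $(\epsilon_1,\dots,\epsilon_4)=(s,-s,t,-t)$ for some signs $s,t$. In that case $d_N=st$ and $\sum_{\ell\le4}\epsilon_\ell y(\rho^\ell)=g\cdot(sa+tb)$. We use the Gaussian shift $\E\, e^{g\cdot v}\Phi(g)=e^{|v|^2/2}\E\,\Phi(g+v)$ and the identity $(st-\tanh x)e^{stx}=st/\cosh x$. They give
\begin{align}
\nu'\big(F\,(d_N-d_N^2\tanh J^-)\big)&=\frac1{16}\E\Big\langle F\,\frac{e^{(|a|^2+|b|^2)/2}}{\cosh(a\cdot b)}\sum_{s,t=\pm1}st\,Z(g+sa+tb)^{-4}\Big\rangle_-,\label{eq:shift1}\\
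\nu'(|F|\,d_N^2V^-)&=\frac1{16}\E\Big\langle |F|\sum_{s,t=\pm1}e^{|sa+tb|^2/2}\,\Theta(g+sa+tb)\Big\rangle_-.\label{eq:shift2}
\end{align}
Here $\Theta(g)=Z(g)^{-5}\langle V^-\cosh y(\rho^5)\rangle_-$, the average being over $\rho^5$ only.

The sum in \eqref{eq:shift1} is the integral of $\partial_s\partial_t[Z(g+sa+tb)^{-4}]$ over $[-1,1]^2$. Let $a_5=a\cdot\phi(\rho^5)$ and $b_5=b\cdot\phi(\rho^5)$. Since $a_5=\xi'(R_{15}^-)-\xi'(R_{25}^-)$, and similarly for $b_5$, we have $a_5^2+b_5^2\le\xi''(1)^2V^-$. With everything evaluated at $g+sa+tb$,
\[
\partial_s\partial_t Z^{-4}=20Z^{-6}\langle a_5\sinh y\rangle_-\langle b_5\sinh y\rangle_--4Z^{-5}\langle a_5b_5\cosh y\rangle_- .
\]
By the Cauchy--Schwarz inequality this is at most $12\xi''(1)^2\Theta(g+sa+tb)$ in absolute value. As $(s,t)$ ranges over $[-1,1]^2$, each $y(\rho)$ changes by at most $8\xi'(1)$, so $\Theta$ changes by a bounded factor. The sum in \eqref{eq:shift1} is thus at most $C\,\Theta(g+a+b)$ in absolute value. Since $|a|^2,|b|^2\le4\xi'(1)$, comparison with \eqref{eq:shift2} proves \eqref{eq:cavity-prime}.
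\end{proof}

\subsection{Anti-concentration of the replicon mode}

In the rest of this section the model is marginal. Set
\[
r_*=\E\tanh^4X_{q_*},\qquad s_*=1-2q_*+r_* .
\]
Since $\E\tanh^2X_{q_*}=q_*$ by (P1) and (P3), the second condition in \eqref{eq:marginal} reads
\begin{equation}\label{eq:critical}
\xi''(q_*)\,s_*=1 .
\end{equation}
The distance from the values that \eqref{eq:Q} assigns to four replicas in one pure state is
\[
T=\max\Big\{\max_{\ell<\ell'\le4}|R_{\ell\ell'}-q_*|,\ |R_{1234}-r_*|\Big\}.
\]
When $T$ is small, $J\approx\xi''(q_*)D$. Lemma \ref{lem:cavity} and \eqref{eq:critical} then suggest that the nonzero $d_i$ resemble a critical Curie--Weiss model with magnetization $D/S$. The next estimate is the precise consequence that we need.

\begin{prop}\label{prop:anti}
For all $N$ and all $r,w>0$,
\[
\nu(T\le r,\ |D|\le w)\le C\Big(Nw\big(r^2+\nu(\Delta^2)\big)+\frac wr+\frac1{Nw}\Big).
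\]
\end{prop}

\begin{proof}
We may assume that $1/N\le w\le r\le r_0$ for a small constant $r_0$, because otherwise the right side exceeds one for large $C$. Regard $D$ and $T$ as functions of
\[
x=(R_{13},R_{14},R_{23},R_{24},R_{12},R_{34},R_{1234})\in\R^7 .
\]
Let $\partial$ be the derivative along $e=(1,-1,-1,1,0,0,0)$, so that $\partial D=4$. Choose a smooth $\chi:\R^7\to[0,1]$ that equals one on $\{T\le r\}$, vanishes off $\{T\le2r\}$, and has $|\partial\chi|\le C/r$ and $|\partial^2\chi|\le C/r^2$. Put $f=w\tanh(D/w)\chi$. Then
\begin{equation}\label{eq:f}
|f|\le w,\qquad \partial f=4\cosh^{-2}(D/w)\,\chi+O(w/r),\qquad|\partial^2f|\le C/w .
\end{equation}

Let $x^-$ be $x$ computed from $R^-$, and let $x^0=x^-+N^{-1}(0,0,0,0,-1,-1,1)$. The function $F=f(x^0)$ does not depend on the last site. On $\{d_N\ne0\}$ we have $x=x^0+d_Ne/N$, and so
\[
F=f(x)-\frac{d_N}N\,\partial f(x)+O\Big(\frac1{N^2w}\Big).
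\]
Multiply by $4(d_N-d_N^2\tanh J)$ and apply $\nu$. By symmetry between sites, $4d_N$ and $4d_N^2$ can be replaced by $D$ and $S$ when they multiply a function of $x$. Since $d_N^3=d_N$, Lemma \ref{lem:cavity} gives
\begin{equation}\label{eq:ibp}
\frac1N\nu\big((S-D\tanh J)\,\partial f\big)\le\big|\nu\big((D-S\tanh J)f\big)\big|+C\nu(|F|V)+\frac{Cw}N+\frac C{N^2w}.
\end{equation}

The coordinates of $x$ and $x^0$ differ by at most $2/N\le2r$, so every integrand in \eqref{eq:ibp} vanishes off $\{T\le4r\}$. On this set $D=O(r)$, $S=s_*+O(r)$ and $\tanh J=\xi''(q_*)D+O(r^2)$. By \eqref{eq:critical}, it follows that there
\[
|D-S\tanh J|\le Cr^2,\qquad s_*/2\le S-D\tanh J\le C,
\]
if $r_0$ is small. On the same set, $|R_{15}-R_{25}|\le8r+\Delta'$, where $\Delta'$ is \eqref{eq:Delta} for the replicas $(1,2,5)$ and has the law of $\Delta$. The replicas $(3,4,5)$ satisfy the analogous bound. Hence $\nu(|F|V)\le Cw(r^2+\nu(\Delta^2))$. By \eqref{eq:f}, the left side of \eqref{eq:ibp} is at least $N^{-1}\big(c\,\nu(T\le r,|D|\le w)-Cw/r\big)$. Multiplying \eqref{eq:ibp} by $N$ and using $w\le w/r$ completes the proof.
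\end{proof}

Take $r=M\delta$ and $w=\eps\delta$, and recall that $N\delta^3=1$. Along any subsequence on which $\nu(\Delta^2)=O(\delta^2)$, we obtain
\begin{equation}\label{eq:anti}
\lim_{\eps\to0}\limsup_{N}\nu(T\le M\delta,\ |D|\le\eps\delta)=0\qquad\text{for every }M>0.
\end{equation}
To pass from $D$ to one overlap, let $A_K$ be the event that $R_{13},R_{14},R_{23},R_{24}$ all lie within $K\delta$ of $q_*$.

\begin{cor}\label{cor:atomless}
Suppose that along a subsequence $\nu(\Delta^2)=O(\delta^2)$ and
\begin{equation}\label{eq:tight}
\lim_{M\to\infty}\limsup_N\nu(A_K,\ T>M\delta)=0\qquad\text{for every }K>0.
\end{equation}
Then the vague limit points of the law of $(R_{12}-q_*)/\delta$ along this subsequence have no atoms.
\end{cor}

\begin{proof}
For any Borel set $I$, two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:C4}
\nu(R_{12}\in I)^4\le\nu(R_{13},R_{23}\in I)^2\le\nu(R_{13},R_{14},R_{23},R_{24}\in I).
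\end{equation}
Fix $z\in\R$ and $\eps\in(0,1)$. Let $I$ be the open interval with center $q_*+z\delta$ and radius $\eps\delta$. The right side of \eqref{eq:C4} is at most
\[
\nu(A_{|z|+1},\ T>M\delta)+\nu(T\le M\delta,\ |D|\le4\eps\delta).
\]
Let $N\to\infty$, then $\eps\to0$, then $M\to\infty$. By \eqref{eq:anti} and \eqref{eq:tight}, no limit point charges $z$.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Preliminaries}

The quantities $D$, $T$ and $\Delta$ are Lipschitz functions of $\bR$, and $T$ has Lipschitz constant one. We write $T(\bQ)$ and $\Delta(\bQ)$ for their values at $\bQ$. The following is what we need from the formula \eqref{eq:Q}.

\begin{lem}\label{lem:limit}
Almost surely $\Delta(\bQ)=0$, and $T(\bQ)=0$ whenever $Q_{13}=Q_{14}=Q_{23}=Q_{24}=q_*$. If $\zeta(\{q_*\})>0$, then $\bP(Q_{12}=q_*)$ and $p_*:=\bP(T(\bQ)=0)$ are positive.
\end{lem}

\begin{proof}
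As in \cite[Section 5.1]{AJ}, the martingale property of $u_x(t,X_t)$ and (P3) give $Q_{\ell\ell'}=\varsigma_\ell\varsigma_{\ell'}q_{\ell\ell'}$. Suppose that $\varsigma_1=\varsigma_2$. By ultrametricity, either $q_{13}=q_{23}$ or both lie in $[q_{12},q_*]$, so $|Q_{13}-Q_{23}|\le q_*-Q_{12}$. If instead $\varsigma_1\neq\varsigma_2$, then $Q_{12}\le0$ and $|Q_{13}-Q_{23}|\le2q_*\le2(q_*-Q_{12})$. In both cases $\Delta(\bQ)=0$.

Suppose next that the four stated overlaps equal $q_*$. If $q_*>0$, the four signs agree and the four diffusions coincide up to time $q_*$. Thus $Q_{12}=Q_{34}=q_*$ and $Q_{1234}=r_*$. If $q_*=0$, then $\tanh X_{q_*}=0$ by (P3), so $\bQ=0$ and $r_*=0$. Finally, $\bP(Q_{12}=q_*)\ge\zeta(\{q_*\})/2$, and the argument for \eqref{eq:C4} gives $p_*\ge\bP(Q_{12}=q_*)^4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

We begin with the second part. Along the subsequence, couple $\bR$ and $\bQ$ so that $\E|\bR-\bQ|^2\le L\delta^2$ for a constant $L$. By Lemma \ref{lem:limit}, $\nu(\Delta^2)\le CL\delta^2$. Suppose that $A_K$ occurs, $T>M\delta$ and $|\bR-\bQ|\le M\delta$. Then $T(\bQ)>0$, so one of $Q_{13},Q_{14},Q_{23},Q_{24}$ differs from $q_*$, although each is within $(K+M)\delta$ of it. Hence
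\[
\nu(A_K,\ T>M\delta)\le\frac L{M^2}+4\,\bP\big(0<|Q_{12}-q_*|\le(K+M)\delta\big).
\]
The last term tends to zero as $N\to\infty$. This proves \eqref{eq:tight}, and Corollary \ref{cor:atomless} excludes atoms. The same coupling gives
\[
\limsup_N\big|\nu(|R_{12}-q_*|\le M\delta)-\bP(Q_{12}=q_*)\big|\le L/M^2,
\]
which identifies the total mass.

If the first part failed, then $\cW_2(\bR,\bQ)=o(\delta)$ along a subsequence. Every vague limit point along it would have an atom at the origin of mass $\bP(Q_{12}=q_*)>0$, contrary to the second part. \qed

\subsection{Proof of Theorem \ref{thm:entropy}}

Let $\hat\bR$ be the vector of multi-overlaps of the first $k$ sites, normalized by $k$. Let $\hat D,\hat T,\hat\Delta$ be the corresponding values of $D,T,\Delta$. We consider these both for $(\sigma_i^\ell)$ under $\nu$ and for $(s_i^\ell)$ under $\bP$. The vector $\bR$ determines the empirical measure of the $N$ columns $(\sigma_i^\ell)_{\ell\le4}$. By symmetry between sites, given $\bR$, the first $k$ columns are a sample without replacement from these. This and Hoeffding's inequality give, respectively,
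\begin{equation}\label{eq:sampling}
\nu\big(|\hat\bR-\bR|^2\big)\le C/k,\qquad \E\exp\big(ck|\hat\bR-\bQ|^2\big)\le C .
\end{equation}
Since $\Delta(\bQ)=0$, the entropy inequality $\nu(G)\le\cH_{N,k}+\log\E e^G$ with $G=ck\hat\Delta^2$ shows that
\begin{equation}\label{eq:Delta-entropy}
\nu(\Delta^2)\le C(1+\cH_{N,k})/k .
\end{equation}

\emph{Proof of (1).} Suppose that $\cH_{N,k}\to0$ and $k\ge c_0N^{2/3}$ along a subsequence, with $c_0>0$. As $\cH_{N,k}$ is nondecreasing in $k$, we may take $k=\lceil c_0N^{2/3}\rceil$. By \eqref{eq:Delta-entropy}, \eqref{eq:anti} holds. Under $\bP$, on the event $T(\bQ)=0$, the variable $\hat D$ is an average of $k$ conditionally i.i.d.\ centered variables of variance $4s_*$. By \eqref{eq:sampling} and the central limit theorem,
\begin{equation}\label{eq:two-limits}
\lim_{M\to\infty}\limsup_N\bP\big(Mk^{-1/2}<\hat T\le2k^{-1/4}\big)=0,\qquad
\E\big[e^{it\sqrt k\hat D}\one\{\hat T\le k^{-1/4}\}\big]\to p_*e^{-2s_*t^2}
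\end{equation}
for every $t\in\R$. By Pinsker's inequality, both statements also hold under $\nu$. Let $E=\{T\le k^{-1/4}\}$. The first statement and \eqref{eq:sampling} show that $\sqrt k\,T\one_E$ is tight under $\nu$, and that $E$ differs from $\{\hat T\le k^{-1/4}\}$ by an event of vanishing probability. In particular $\nu(E)\to p_*$.

For a population of size $N$ with $16$ types, samples of size $k$ with and without replacement differ by at most $32k/N$ in total variation \cite[Theorem 4]{DF}, and here $k/N\to0$. A uniformly sampled $4d_i$ is bounded, with mean $D$ and variance $4S-D^2$, which is $4s_*+o(1)$ on $E$. Conditioning on $\bR$ therefore gives
\[
\nu\big(e^{it\sqrt k\hat D}\one_E\big)=e^{-2s_*t^2}\nu\big(e^{it\sqrt kD}\one_E\big)+o(1).
\]
Comparing with \eqref{eq:two-limits}, we find that $\nu(e^{it\sqrt kD}\mid E)\to1$ for every $t$. So $\sqrt kD\to0$ in probability given $E$. Since $k^{-1/2}\asymp\delta$, there is $M$ such that $\liminf\nu(T\le M\delta,|D|\le\eps\delta)\ge p_*/2$ for all $\eps>0$. This contradicts \eqref{eq:anti}.

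\emph{Proof of (2).} Suppose that $\cH_{N,k}\le L$ along a subsequence. Again \eqref{eq:anti} holds. Choose $t_N$ with $k^{-1/2}\ll t_N\ll\delta$. By \eqref{eq:sampling}, for $\eta>0$,
\[
\limsup_N\bP(t_N<\hat T\le\eta)\le\bP(0<T(\bQ)\le2\eta),
\]
and the right side tends to zero with $\eta$. Any event $E$ determined by the first $k$ sites satisfies $\nu(E)\le(L+\log2)/\log(1/\bP(E))$. Hence $\lim_{\eta\to0}\limsup_N\nu(t_N<\hat T\le\eta)=0$.

The moments of $\bR$ are moments of the spin array up to $O(1/N)$, so $\bR$ converges in law to $\bQ$. Thus $\liminf\nu(\hat T\le\eta)\ge p_*$ for every $\eta>0$. It follows that $\liminf\nu(\hat T\le t_N)\ge p_*$, and by \eqref{eq:sampling} that $\liminf\nu(T\le2t_N)\ge p_*$. Since $|D|\le4T$ and $t_N=o(\delta)$, this contradicts \eqref{eq:anti}. \qed

\section{Proof of Theorem \ref{thm:SK}}

The task is to show that $R_{1234}$ is within $O(\delta)$ of $r_*$ once the six pair overlaps are within $O(\delta)$ of $q_*$. We use Guerra's interpolation \cite{Gue} for coupled replicas with a Lagrange multiplier, as in \cite{TalPF}, and apply it to a fractional moment, as in \cite{TalLD}. The hypotheses of Theorem \ref{thm:SK} are in force throughout this section.

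On $[0,q_*)$ define the step function $\gamma(t)=\delta(1+\lfloor\zeta(t)/\delta\rfloor)$. Then $0\le\gamma-\zeta\le\delta$, and by \eqref{eq:lopatto} we have $\delta\le\gamma<1$ for large $N$. Let $v=v^\lambda$ be the Cole--Hopf solution of
\[
v_t+\frac{\beta^2}2\big(v_{xx}+\gamma v_x^2\big)=0\quad\text{on }[0,q_*),\qquad v(q_*,x)=u(q_*,x)+\lambda\tanh^4x .
\]

\begin{lem}\label{lem:pde}
For $|\lambda|\le\delta$,
\[
v^\lambda(0,0)\le u(0,0)+\lambda r_*+\frac{\beta^2}2\int_0^{q_*}t\,(\gamma(t)-\zeta(t))\,dt+C\delta^2 .
\]
\end{lem}

\begin{proof}
The spatial derivatives of $u$ and $v$ are bounded. The difference $z=v_x-u_x$ solves
\[
z_t+\frac{\beta^2}2z_{xx}+\beta^2\gamma v_xz_x+\beta^2\gamma u_{xx}z=-\beta^2(\gamma-\zeta)u_xu_{xx},\qquad|z(q_*,\cdot)|\le4\delta .
\]
As $|u_x|,|u_{xx}|\le1$, the Feynman--Kac formula gives $|z|\le C\delta$. Now apply It\^o's formula to $(v-u)(t,X_t)$:
\[
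v(0,0)-u(0,0)=\lambda r_*+\frac{\beta^2}2\,\E\int_0^{q_*}\big((\gamma-\zeta)v_x^2+\zeta z^2\big)(t,X_t)\,dt .
\]
Here $v_x^2=u_x^2+O(\delta)$. By \eqref{eq:lopatto} and (P3), $\E u_x(t,X_t)^2=t$ on $[0,q_*]$. The lemma follows.
\end{proof}

\begin{lem}\label{lem:four}
For $K,M\ge1$ and all large $N$,
\[
\nu\Big(\max_{\ell<\ell'\le4}|R_{\ell\ell'}-q_*|\le K\delta,\ |R_{1234}-r_*|\ge M\delta\Big)\le\frac CM+2e^{CK^2-M/2}.
\]
\end{lem}

\begin{proof}
Split the event into $\cC_+,\cC_-\subset\Sigma_N^4$ according to the sign of $R_{1234}-r_*$. We treat two cases together: $n=1$ with $\cC=\Sigma_N$, and $n=4$ with $\cC=\cC_\pm$, which we may assume to be nonempty. Let $Z_\cC=\sum_{\cC}\exp\sum_{\ell\le n}H_N(\sigma^\ell)$.

Write $\gamma=m_j$ on $[t_j,t_{j+1})$, where $0=t_0<\dots<t_r=q_*$ and $m_0<\dots<m_{r-1}$. Let $(w_\alpha)_{\alpha\in\N^r}$ be the Ruelle weights with parameters $m_j/n$. Let $t(\alpha,\alpha')=t_j$ if the longest common prefix of $\alpha$ and $\alpha'$ has length $j$. Take independent centered Gaussian processes $y_1,\dots,y_N,Y$ on $\N^r$, where each $y_i$ has covariance $\beta^2t(\alpha,\alpha')$ and $Y$ has covariance $Nn^2\beta^2t(\alpha,\alpha')^2/2$. Attach an independent copy $H_N^{\alpha_1}$ of $H_N$ to each vertex $\alpha_1$ of the first generation. For $\tau\in[0,1]$ let
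\[
\varphi(\tau)=\E\log\sum_\alpha w_\alpha\sum_{\cC}\exp\Big(\sqrt\tau\Big(\sum_{\ell\le n}H_N^{\alpha_1}(\sigma^\ell)+Y(\alpha)\Big)+\sqrt{1-\tau}\sum_{i\le N}\sum_{\ell\le n}y_i(\alpha)\sigma_i^\ell\Big).
\]
The $\tau$-derivative of the covariance of the exponent, at the points $((\sigma^\ell),\alpha)$ and $((\tilde\sigma^\ell),\alpha')$, is
\[
\one\{\alpha_1=\alpha_1'\}\,\frac{N\beta^2}2\sum_{\ell,\ell'\le n}\Big(\frac{\sigma^\ell\cdot\tilde\sigma^{\ell'}}N-t(\alpha,\alpha')\Big)^2\ge0 .
\]
By Gaussian integration by parts, $\varphi'$ is at most half the largest diagonal value of this kernel:
\begin{equation}\label{eq:phi-prime}
\varphi'(\tau)\le nN\Big(\frac{\beta^2}4(1-q_*)^2+C(n-1)K^2\delta^2\Big).
\end{equation}
By (P4), followed by Jensen's inequality and $m_0\ge\delta$,
\begin{equation}\label{eq:phi1}
\varphi(1)-\frac{nN\beta^2}2\int_0^{q_*}t\gamma(t)\,dt=\frac n{m_0}\log\E Z_\cC^{m_0/n}\ge\frac n\delta\log\E Z_\cC^{\delta/n}.
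\end{equation}

We turn to $\varphi(0)$. For $n=1$, (P1) and (P4) give $\varphi(0)=N\big(\log2+v^0(0,0)-\frac{\beta^2}2(1-q_*)\big)$. For $\cC=\cC_\pm$, put $\lambda=\pm\delta$ and bound the indicator of $\cC$ by $\exp(4N\lambda(R_{1234}-r_*)-4NM\delta^2)$. The sum over configurations then factorizes over sites. By Hoeffding's lemma,
\[
\log\sum_{\epsilon\in\{-1,1\}^4}e^{x(\epsilon_1+\dots+\epsilon_4)+4\lambda\epsilon_1\epsilon_2\epsilon_3\epsilon_4}\le4\big(\log(2\cosh x)+\lambda\tanh^4x+2\lambda^2\big).
\]
The factor $4$ cancels the one in the parameters $m_j/4$, so (P4) gives
\[
\varphi(0)\le4N\Big(\log2+v^\lambda(0,0)-\frac{\beta^2}2(1-q_*)-\lambda r_*+(2-M)\delta^2\Big).
\]
Combine these bounds with \eqref{eq:phi-prime}, \eqref{eq:phi1} and Lemma \ref{lem:pde}. Since $\frac12(1-q_*)-\frac14(1-q_*)^2=\frac12\int_{q_*}^1t\,dt$, the main terms add up to the Parisi functional \eqref{eq:parisi}. Using $N\delta^3=1$, we get
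\begin{equation}\label{eq:fractional}
\E\big(Z_Ne^{-N\cP}\big)^\delta\le C,\qquad \E\big(Z_{\cC_\pm}^{1/4}e^{-N\cP}\big)^\delta\le e^{CK^2-M}.
\end{equation}

Let $\Lambda=\delta(\log Z_N-N\cP)$. The first bound gives $\E\Lambda_+\le C$, and \eqref{eq:bias} gives $\E\Lambda\ge-C$. Thus $\E|\Lambda|\le C$. A Gibbs probability is at most one, so
\[
\langle\one_{\cC_\pm}\rangle\le\langle\one_{\cC_\pm}\rangle^{\delta/4}=\big(Z_{\cC_\pm}^{1/4}e^{-N\cP}\big)^\delta e^{-\Lambda}.
\]
By \eqref{eq:fractional}, $\nu(\cC_\pm)\le\bP(\Lambda<-M/2)+e^{CK^2-M/2}$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem \ref{thm:SK}}}]
Suppose that $\nu(\Delta^2)\le L\delta^2$ along a subsequence. We have $|R_{12}-R_{23}|\le2|R_{13}-q_*|+\Delta'$, where $\Delta'$ is \eqref{eq:Delta} for the replicas $(1,3,2)$. On $A_K$ this gives $|R_{12}-q_*|\le3K\delta+\Delta'$, and $R_{34}$ obeys a similar bound. For $M>K'>3K+1$, Lemma \ref{lem:four} then yields
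\[
\limsup_N\nu(A_K,\ T>M\delta)\le\frac{2L}{(K'-3K)^2}+\frac CM+2e^{C(K')^2-M/2}.
\]
Letting $M\to\infty$ and then $K'\to\infty$ proves \eqref{eq:tight}, and Corollary \ref{cor:atomless} gives the first assertion. If the Wasserstein distance in the theorem were $o(\delta)$ along a subsequence, Lemma \ref{lem:limit} would give both $\nu(\Delta^2)=o(\delta^2)$ and an atom at the origin in every limit point. This proves the second assertion.
\end{proof}

\section{Examples}

\subsection{Generic models with full replica symmetry breaking}

\begin{proof}[\textbf{\emph{Proof of Proposition \ref{prop:examples}}}]
Let $|h|\le\eps_0$. In this proof $o(1)$ denotes a quantity that tends to zero with $\eps_0$, uniformly over the models considered. We use the time $\tau=\xi'(t)$, write $t=\kappa(\tau)$, and denote $\tau$-derivatives by dots. The assumptions give $\dot\kappa=1+o(1)$, $\ddot\kappa=o(1)$ and $\dddot\kappa=o(1)$. Let $U_j=\partial_x^ju(t,X_t)$, $\Gamma=\E U_1^2$ and $m=\zeta(t)$. By (P2),
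\begin{equation}\label{eq:Gamma}
\dot\Gamma=\E U_2^2,\qquad\ddot\Gamma=\E[U_3^2-2mU_2^3],\qquad\dddot\Gamma=\E[U_4^2-12mU_2U_3^2+6m^2U_2^4].
\end{equation}
The second formula holds almost everywhere, and the third on open intervals where $m$ is constant.

We first show that $q_*=o(1)$. The process $U_2+U_1^2$ has drift $(1-m)U_2^2\ge0$ and terminal value one, so $0<U_2\le1-U_1^2$. Hence $\dot\Gamma\le1-\Gamma$. The initial value of $\Gamma$ is $u_x(0,h)^2\le h^2$. By (P3),
\[
q_*\le1-(1-h^2)e^{-\xi'(q_*)}=1-e^{-q_*}+o(1),
\]
which forces $q_*=o(1)$. Consequently $\E X_{q_*}^2=o(1)$. The $U_j$ are bounded It\^o processes with bounded coefficients, equal to $(\log\cosh)^{(j)}(X_{q_*})$ at $t=q_*$. It follows that $(U_2,U_3,U_4)=(1,0,-2)+o(1)$ in $L^2$, uniformly in $t\le q_*$.

Let $G=\Gamma-\kappa$. By (P3), $G=0$ and $\dot G\le0$ on the support of $\zeta$. On a gap between two points of the support, \eqref{eq:Gamma} gives $\dddot G\ge4-o(1)>0$. Then $\dot G$ is strictly convex on the gap and nonpositive at its ends, hence negative inside. This is impossible, since $G$ vanishes at both ends. So the support is an interval or a point.

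Fix $\xi$, and suppose that the support is a point for a sequence $h\to0$. By continuity of the Parisi functional, the Parisi measure at $h=0$ is then a point mass. By (P3) it must be $\delta_0$, and then $\xi''(0)\le1$, contrary to the assumption. Thus the support has positive length for small $|h|$.

On the support $G$ vanishes identically, so $2m\,\E U_2^3=\E U_3^2-\ddot\kappa=o(1)$ almost everywhere there. Therefore $\zeta([0,q_*))=o(1)$, and $q_*$ is an atom. Since it is not isolated, the model is marginal.
\end{proof}

\subsection{Generic models that attain the bounds}\label{sec:sharp}

If $h=0$ and $\zeta=\delta_0$, then $\bQ=0$ and the $s_i^\ell$ are independent uniform signs. In this case everything is controlled by one moment.

\begin{lem}\label{lem:upper}
If $h=0$ and $\zeta=\delta_0$, then $\cW_2(\bR,\bQ)^2\le15(\nu(R_{12}^2)+1/N)$. For $k\le N/2$, we also have $\cH_{N,k}\le15k(\nu(R_{12}^2)+2/N)$.
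\end{lem}

\begin{proof}
The law of $H_N$ is invariant under $\sigma_1\mapsto-\sigma_1$, so $\E\langle\sigma_1\sigma_2\rangle^{|A|}=0$ for odd $|A|$. For even $|A|\geq 2$ this moment is at most $\E\langle\sigma_1\sigma_2\rangle^2\le\nu(R_{12}^2)$. A multi-overlap computed on $j$ sites thus has second moment at most $\nu(R_{12}^2)+1/j$. This proves the first bound.

By symmetry between sites, the law of the $i$th column $(\sigma_i^\ell)_{\ell\le4}$ given the earlier columns is the conditional mean of the empirical measure of columns $i,\dots,N$. The relative entropy of a law on $\{-1,1\}^4$ with respect to the uniform law is at most its $\chi^2$ divergence, which is the sum of the squares of its $15$ nontrivial moments. The second bound follows from Jensen's inequality and the chain rule for entropy.
\end{proof}

For the zero-field SK model with $\beta<1$, one has $\nu(R_{12}^2)=O(1/N)$ \cite[Chapter 11]{TalBook}. Lemma \ref{lem:upper} then gives the high temperature statements made in the introduction.

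\begin{proof}[\textbf{\emph{Proof of Theorem \ref{thm:sharp}}}]
Let the subscript $0$ refer to the critical SK model $\xi_0(x)=x^2/2$, and write $R=R_{12}$. Du and Huang \cite[Theorem 1.5(a)]{DH} proved that
\begin{equation}\label{eq:DH}
\nu_0\big(\exp(cN^{1/3}|R|)\big)\le2 .
\end{equation}
We claim that
\begin{equation}\label{eq:tail}
\nu_0(|R|\ge r)\le Ce^{-cNr^8},\qquad0\le r\le1 .
\end{equation}
For $r\le N^{-2/21}$ we have $Nr^8\le N^{1/3}r$, so \eqref{eq:DH} applies. For larger $r$, recall that two uniform configurations have overlap $x$ with probability at most $e^{-N(x^2/2+x^4/12)}$. Hence, for every $r\ge0$,
\[
\E\big[Z_0^2\langle\one\{|R|\ge r\}\rangle_0\big]\le(N+1)e^{-Nr^4/12}(\E Z_0)^2 .
\]
The case $r=0$, the Paley--Zygmund inequality and Gaussian concentration give $\E\log Z_0\ge\log\E Z_0-C\sqrt{N\log N}$. If $r\ge N^{-2/21}$, then $Nr^4\ge N^{13/21}\gg\sqrt{N\log N}$. Using concentration again,
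\[
\nu_0(|R|\ge r)\le\bP\big(Z_0\le e^{-Nr^4/48}\E Z_0\big)+(N+1)e^{-Nr^4/24}\le Ce^{-cNr^8}.
\]
This proves \eqref{eq:tail}.

Let $\eta=\xi-\xi_0$, so that $|\eta(x)|\le\eps_1x^8$ on $[-1,1]$. By \eqref{eq:tail}, $\nu_0(e^{2N|\eta(R)|})\le C$ if $\eps_1$ is small. Let $H'$ be the part of $H_N$ with $p\ge8$, and let $Y=\langle e^{H'-N\eta(1)/2}\rangle_0$. Then $\E Y=1$. By the Cauchy--Schwarz inequality and \eqref{eq:DH},
\begin{gather*}
\E(Y-1)^2=\nu_0\big(e^{N\eta(R)}-1\big)\le CN\,\nu_0(R^{16})^{1/2}\le CN^{-5/3},\\
\nu(R^2)\le\bP(Y<1/2)+4\,\nu_0\big(R^2e^{N\eta(R)}\big)\le CN^{-2/3}.
\end{gather*}
Since $Z_N=Z_0Ye^{N\eta(1)/2}$, the limiting free energy is $\log2+\xi(1)/2$. This is the value of the Parisi functional at $\delta_0$, so $\zeta=\delta_0$. As $\xi''(0)=1$, the model is marginal. Lemma \ref{lem:upper} now gives the upper bounds, and Theorems \ref{thm:rate} and \ref{thm:entropy} give the lower bounds.
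\end{proof}

The models of Proposition \ref{prop:examples} and Theorem \ref{thm:sharp} are generic whenever $\beta_p\neq0$ for all $p\ge8$, by the Stone--Weierstrass theorem.

\appendix
\section{Appendix}

\subsection{On the Parisi equation and its minimizer}

The limiting free energy is the minimum of the Parisi functional,
\begin{equation}\label{eq:parisi}
\cP=\log2+u(0,h)-\frac12\int_0^1t\,\xi''(t)\zeta(t)\,dt ,
\end{equation}
by \cite{TalPF,PanBook}. The functional is jointly continuous in the measure and in $h$, and its minimizer $\zeta$ is unique \cite{ACunique}. The following facts are taken from \cite{ACprop,JT}; see also \cite[Section 2]{Lop}.

\begin{itemize}
\item[(P1)] The function $u$ is even in $x$, with $|u_x|\le1$ and $0<u_{xx}\le1$. For $j\ge1$, $\partial_x^ju$ is continuous and is bounded in terms of $j$ and an upper bound on $\xi'(1)$. For $t\ge q_*$, $u(t,x)=\log\cosh x+\frac12(\xi'(1)-\xi'(t))$.
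\item[(P2)] The processes $U_j=\partial_x^ju(t,X_t)$, $j\geq 1$, satisfy
\[
dU_j=-\frac{\xi''(t)\zeta(t)}2\sum_{i=1}^{j-1}\binom jiU_{i+1}U_{j-i+1}\,dt+\sqrt{\xi''(t)}\,U_{j+1}\,dW_t .
\]
In particular $U_1$ is a martingale, and $\Gamma(t)=\E u_x(t,X_t)^2$ is $C^1$ with $\Gamma'(t)=\xi''(t)\E u_{xx}(t,X_t)^2$.
\item[(P3)] Every $q\in\supp\zeta$ satisfies $\Gamma(q)=q$ and $\Gamma'(q)\le1$ \cite[Proposition 1.1]{JT}. Hence $\Gamma'(q_*)=1$ if $q_*$ is not isolated in the support, and by (P1) this is the second condition in \eqref{eq:marginal}. If $h=0$, then $0\in\supp\zeta$ \cite[Theorem 1]{ACprop}.
\end{itemize}

\subsection{Averages over Ruelle cascades}

In Section 4 we use \cite[Theorem 2.9]{PanBook} in the following form.

\begin{itemize}
\item[(P4)] Let $(w_\alpha)_{\alpha\in\N^r}$ be the Ruelle weights with parameters $0<\theta_0<\dots<\theta_{r-1}<1$. Attach independent marks to the non-root vertices of the tree, identically distributed within each generation. Let $F_r(\alpha)$ be a fixed function of the $r$ marks on the path to $\alpha$, with $\E e^{\theta_{r-1}F_r}<\infty$. Define $F_j=\theta_j^{-1}\log\E_{j+1}e^{\theta_jF_{j+1}}$, where $\E_{j+1}$ integrates the mark of generation $j+1$. Then $\E\log\sum_\alpha w_\alpha e^{F_r(\alpha)}=F_0$.
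\end{itemize}

\end{document}
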